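# Multi-Armed Bandit Algorithms for Crowdsourcing Systems without Ground Truth: The Exact Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A task master who buys labels from a crowd must learn which workers deserve the budget, usually without seeing a single correct label. Rangi and Franceschetti modeled this problem as an arm-limited, budget-limited multi-armed bandit (MAB). They proved that B-KUBE has regret $O(\log B)$ for a budget $B$, provided that each selection reveals a sample of the worker's value. We remove this requirement and replace the order bound by an exact constant. For a general class of response models, with workers' limits proportional to $B$ and any fixed cap on the evaluations per task, we give a policy that sees only the responses and has regret $(C+o(1))\log B$. No consistent policy does better on any instance. In the response model of Rangi and Franceschetti, the optimal constant is the same as if every true label were revealed. If a worker may answer each task only once, we quantify the price of the missing labels and determine exactly when logarithmic regret is impossible. We also give a simple policy with an explicit logarithmic bound at finite budgets.

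## KEYWORDS

Multi-Armed Bandits; Crowdsourcing Systems; Bounded Knapsack Problem; Unobserved Rewards.

## 1 INTRODUCTION

Workers on a crowdsourcing platform differ in their accuracy, their price, and the amount of work they accept. Price and availability are announced, but accuracy has to be learned. Tasks with known answers would make this easy. They are rarely available, since the answers are what the task master is paying for.

The Limited-information Crowdsourcing Systems of Rangi and Franceschetti [22] are meant to operate without such tasks. Their main result, Theorem 4.3, states that the B-KUBE policy has regret $O(\log B)$ against the best knapsack allocation. That theorem concerns a bandit in which every evaluation returns an unbiased sample of the worker's value contribution. In the crowdsourcing application, the sample is replaced by agreement with a running vote that includes the worker's own answer. This score is biased in general, and the resulting system is evaluated only by simulation.

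In this paper we determine the optimal regret when the responses are the only feedback. There are three contributions.

First, we identify the optimal coefficient of $\log B$ and attain it (Theorems 4.3 and 4.4). The result allows general confusion matrices and inference rules, ties between workers, and budgets that exactly exhaust a group of workers.

Second, we evaluate the coefficient for symmetric workers (Theorems 5.2 and 5.3). When evaluations can be repeated freely, as in [22], ground truth is worth nothing at order $\log B$. When they cannot be repeated, we obtain a closed form for a wide range of instances. On these, it is optimal to test a doubtful worker only on tasks where the best workers are unanimous.

Third, we prove a finite-budget $O(\log B)$ bound without ground truth for a simple elimination policy (Theorem 6.1). In the response model of [22], it holds for all limits and all abilities.

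Section 2 sets up the model and Section 3 reviews earlier work. Section 4 presents the selection policy and its optimality. Section 5 studies what the responses reveal about value contributions. Section 6 treats finite budgets, and Section 7 concludes.

## 2 PROBLEM FORMULATION

The task master has a budget $B$ and an unlimited supply of tasks. There are $K\ge2$ workers. Worker $k$ charges $c_k\ge1$ per evaluation, accepts at most $M_k$ evaluations, and has an unknown value contribution $v_k\in[0,1]$. Its efficiency is $e_k=v_k/c_k$. As in [22], the benchmark is the Bounded Knapsack Problem

$$v^*(B)=\max\Big\{\sum_k x_kv_k:\ \sum_kx_kc_k\le B,\ x_k\in\{0,\dots,M_k\}\Big\}.$$

A policy that respects these constraints and gives $N_k$ evaluations to worker $k$ has regret

$$R(B)=v^*(B)-\sum_kv_k\,\mathbb E N_k .$$

Each task has a hidden state $z$, such as its true label, drawn independently from a law $\pi$ on a finite set. Given the states, evaluations are independent, and worker $k$ returns a response $y$ from a finite set with probability $q_k(y|z)$. The instance is $\omega=(\pi,q)$. The *history* $h=((k_1,y_1),\dots,(k_n,y_n))$ of a task has likelihood

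$$p_\omega(h)=\sum_z\pi(z)\prod_{i}q_{k_i}(y_i|z).$$

A policy sees only responses. It may interleave tasks and return to old ones.

The platform permits at most $r$ evaluations per task. It either allows or forbids *repeats*, that is, several evaluations of one task by the same worker. Sequences of workers and histories that obey these rules are *admissible*. Without repeats we take $r\le K$. The setting of [22] has repeats and $r=\infty$. For $S\subseteq[K]$, we write $u\sim_S\omega$ if $p_u$ and $p_\omega$ agree on all admissible histories that involve only workers in $S$.

The instance lies in a known class $\Omega$, with closure $\bar\Omega$, that satisfies three conditions.

- **(A1)** $\Omega$ is defined by finitely many polynomial inequalities $f_i\ge0$ and $f'_j>0$. The strict ones include the positivity of every coordinate of $(\pi,q)$.
- **(A2)** Each $v_k:\bar\Omega\to[0,1]$ is a known Lipschitz function.
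- **(A3)** If $\omega\in\Omega$, $u\in\bar\Omega$ and $u\sim_{[K]}\omega$, then $v(u)=v(\omega)$.

Condition (A3) says that the values are identifiable. The following classes qualify; (A3) is immediate for the third and is checked in Section 5 for the first two.

*One-coin model* ($r\ge2$). The true label is uniform on $[L]$, with $L\ge2$. Worker $k$ reports it with probability $v_k\in[0,1)$ and otherwise guesses uniformly. This is the symmetric model of [22], and $v_k$ is the value contribution defined there for majority voting. We identify $\omega$ with $v$. If repeats are forbidden, we require three positive values, that is, $\sum_{i<j<k}v_iv_jv_k>0$.

*Dawid–Skene model* [5] ($K,r\ge3$). The prior on $[L]$ and the confusion matrices are unknown and positive, with $q_k(l|l)>1/2$. For any inference functions $f_k$, we may follow [22] and take $v_k$ to be $\min_{l\ne l^*}\sum_y q_k(y|l^*)(f_k(l^*,y)-f_k(l,y))$, truncated to $[0,1]$.

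*Observed rewards.* There is one state, the response is a reward from a finite subset of $[0,1]$, and $v_k$ is its mean.

## 3 RELATED WORK

Tran-Thanh et al. [25] introduced the arm-limited, budget-limited MAB and B-KUBE, and proved an $O(B^{2/3})$ bound for an $\epsilon$-first policy. The logarithmic bound of [22] followed. The problem is a case of bandits with knapsacks [2], for which logarithmic bounds hold under non-degeneracy conditions [10, 18, 23]. Luedtke et al. [20] found the optimal constant for a per-round budget. All of these works observe the rewards.

Without ground truth, Liu and Liu [19] obtain regret $O(\log^2T)$ for selecting a set of labelers over $T$ rounds. Their objective is different and has no total budget or workers' limits. Kang and Tay [12] rely on gold tasks. Didwania et al. [7] identify a cost-optimal class of workers for a prescribed accuracy. Bonald and Combes [4] estimate abilities from agreements among three workers, and we use their identity. Comparing two items against a third appears in matching bandits [24]. Building test questions out of crowd answers is an established practice [21].

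Exact logarithmic constants go back to Lai and Robbins [16] and Graves and Lai [11], and are also known for finite partial monitoring [14]. The closest work in technique is that of Dong and Ma [8]. We follow their scheme of estimating, testing by likelihood ratio and committing, which builds on [17]. They assume observed rewards, a unique optimal decision and independent rounds. Here rewards are hidden, decisions consume capacity, optima may be tied, and a policy may return to tasks that it selects by their earlier responses. Our treatment of ties borrows the use of a prior on alternatives from Degenne and Koolen [6].

To our knowledge, neither an $O(\log B)$ bound nor the optimal constant was known for the problem of [22] without ground truth.

## 4 WORKERS' SELECTION

In Sections 4 and 5 the limits are $M_k=\lfloor\alpha_kB/c_k\rfloor$, for fixed shares $\alpha_k\in(0,1]$ with $\sum_k\alpha_k>1$. Implied constants may depend on everything except $B$.

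For an order $\rho$ of the workers, let $x^\rho$ be the allocation that spends a unit budget in that order, giving at most $\alpha_k$ to worker $k$. For an instance $u$, define

$$V(u)=\max_\rho\langle x^\rho,e(u)\rangle,\qquad \mathrm{loss}(\rho,u)=V(u)-\langle x^\rho,e(u)\rangle,$$

$$\lambda(u)=\max\Big\{\min_{k\in S}e_k(u):\sum_{k\in S}\alpha_k\ge1\Big\},\qquad \Delta_k(u)=(c_k\lambda(u)-v_k(u))^+ .$$

These functions are Lipschitz, and $\lambda$ is the efficiency of the splitting worker. We omit the argument at the true instance $\omega$. The workers in $F=\{k:e_k\ge\lambda\}$ are called *free*. An order is *sorting* if $e_k$ is non-increasing along it.

A *protocol* $\tau$ processes one task. It chooses each next worker, or stops, according to the responses so far, and it may randomize. Its *depth*, the largest number of evaluations it can use, is finite. With $h$ denoting its final history, let

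$$G_\tau(\omega)=\mathbb E_\omega\sum_i\Delta_{k_i}(\omega),\qquad D_\tau(\omega,u)=\mathbb E_\omega\log\frac{p_\omega(h)}{p_u(h)} .$$

Thus $D_\tau$ is the Kullback–Leibler divergence between the two laws of $h$. Both quantities are linear under mixing of protocols.

Fix $r_0<\infty$ such that histories of length at most $r_0$ decide all the relations $\sim_S$. If $r<\infty$, take $r_0=r$. Otherwise, apply Hilbert's basis theorem to the polynomials $p_\omega(h)-p_u(h)$. A *survey* of $S$ of size $n$ runs each admissible sequence of at most $r_0$ workers from $S$ on $n$ new tasks. For a given survey, $\mathrm{err}(u)$ is the largest absolute difference between $p_u(h)$ and the observed frequency of $h$.

Finally, put $\ell=\log B$ and $m=\lceil\log\ell\rceil$. Let $\Omega_m$ be the compact set obtained by replacing each $f'_j>0$ with $f'_j\ge1/m$.

**Algorithm 1: Bounded audit**

1. *Pilot.* Survey $[K]$ with size $\lceil\ell^{1/2}\rceil$, and let $\hat\omega$ minimize $\mathrm{err}$ over $\Omega_m$. Set $\hat F=\{k:e_k(\hat\omega)\ge\lambda(\hat\omega)-1/m\}$. Call $\rho$ plausible if $e_j(\hat\omega)\ge e_k(\hat\omega)-1/m$ whenever $j$ precedes $k$.
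2. *Calibration.* Survey $\hat F$ with size $\lceil\ell^2\rceil$. Using this survey, set
$$U_\rho=\{u\in\Omega_m:\mathrm{err}(u)\le\ell^{-1/8},\ \mathrm{loss}(\rho,u)\ge1/m\}.$$
3. *Audit.* Consider the triples of a plausible $\rho$, an integer $0\le n\le m\ell$ and a protocol $\tau$ of depth at most $m$ such that
$$nD_\tau(\hat\omega,u)\ge(1+1/m)\ell\quad\text{for all }u\in U_\rho. \tag{1}$$
Choose one for which $nG_\tau(\hat\omega)$ is within 1 of the infimum. Run $\tau$ on $n$ new tasks, obtaining $h_1,\dots,h_n$. Accept $\rho$ if
$$Z(u):=\sum_{i=1}^n\log\frac{p_{\hat\omega}(h_i)}{p_u(h_i)}\ge\ell\quad\text{for all }u\in U_\rho .$$
4. *Fallback.* If no triple exists or $\rho$ is not accepted, survey $[K]$ with size $\lceil\ell^2\rceil$ and minimize its $\mathrm{err}$ over $\Omega_m$. Let $\rho$ sort the efficiencies of the minimizer.
5. *Commitment.* In the order $\rho$, give each worker as many new tasks as its limit and the budget allow.

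Steps 1–4 use $O(\ell^2)$ evaluations, so they are feasible for large $B$. For smaller budgets any feasible policy may be used.

The analysis begins with standard facts about the relaxed knapsack problem [13].

**Lemma 4.1.** *The vertices of $\mathcal X=\{x:0\le x_k\le\alpha_k,\ \sum_kx_k=1\}$ are the points $x^\rho$. An order has zero loss if and only if its allocation is that of a sorting order. Moreover, $0\le BV-v^*(B)\le K$, and every feasible $(N_k)$ satisfies*

$$BV-\sum_kv_kN_k=\sum_k\Delta_kN_k+\lambda\Big(B-\sum_kc_kN_k\Big)+\sum_k(e_k-\lambda)^+(\alpha_kB-c_kN_k). \tag{2}$$

*All terms on the right are non-negative.*

*Proof.* A point of $\mathcal X$ is a vertex exactly when at most one coordinate lies strictly between its bounds. It is optimal exactly when $x_k=\alpha_k$ for $e_k>\lambda$ and $x_k=0$ for $e_k<\lambda$. This gives the first two claims and $V=\lambda+\sum_k\alpha_k(e_k-\lambda)^+$, from which (2) follows by expansion. Rounding down the numbers $Bx_k/c_k$ loses at most $K$. □

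By (2), a moderate number of evaluations by free workers causes no regret. The costly alternatives are therefore those that the free workers cannot expose. For a sorting order $\rho$, define

$$\Lambda_\rho=\{u\in\Omega:\ u\sim_F\omega,\ \mathrm{loss}(\rho,u)>0\},$$

$$C(\omega)=\min_{\rho\text{ sorting}}\ \inf_\tau\ \frac{G_\tau(\omega)}{\inf_{u\in\Lambda_\rho}D_\tau(\omega,u)} . \tag{3}$$

The infimum over $\tau$ is $0$ if $\Lambda_\rho$ is empty. Otherwise it runs over protocols with a positive denominator, and it is $\infty$ if there is none.

Two difficulties arise in showing that (3) is the optimal constant. The function $C$ need not be continuous, so we cannot simply evaluate it at an estimate. Also, a policy may search through order $B$ tasks answered by free workers before choosing where to test the others. The next lemma resolves the first difficulty, and a potential function on histories will resolve the second.

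Let $\mathrm{dist}_S(u,\omega)$ be the maximum of $|p_u(h)-p_\omega(h)|$ over the histories that can occur in a survey of $S$. Other distances between instances are in the maximum norm.

**Lemma 4.2.** *Fix $\omega\in\Omega$ and $S\subseteq[K]$. For large $B$, every $u\in\Omega_m$ with $\mathrm{dist}_S(u,\omega)\le2\ell^{-1/8}$ is within $m^{-10}$ of some $u'\in\Omega_m$ with $u'\sim_S\omega$.*

*Proof.* Treat $m$ as a real parameter, large enough that $\omega\in\Omega_m$. Consider the points of $\Omega_m$ at distance at least $m^{-10}$ from $\{u'\in\Omega_m:u'\sim_S\omega\}$. Let $\zeta(m)$ be the minimum of $\mathrm{dist}_S(\cdot,\omega)$ over these points, or $1$ if there is none. Compactness gives $\zeta(m)>0$.

The function $\zeta$ is defined by a first-order formula in polynomial inequalities, so it is semi-algebraic by the Tarski–Seidenberg theorem. A semi-algebraic function on a half-line is eventually bounded by a power of its argument [3, Proposition 2.6.1]. Applied to $1/\zeta$, this gives $\zeta(m)\ge m^{-N}$ for some $N$ and all large $m$. For $m=\lceil\log\ell\rceil$, this eventually exceeds $2\ell^{-1/8}$. □

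**Theorem 4.3.** *Let $r\le\infty$. For every $\omega\in\Omega$, Algorithm 1 has $R(B)=O(\log^2B)$ and*

$$\limsup_{B\to\infty}\frac{R(B)}{\log B}\le C(\omega).$$

*Proof.* Take $B$ large throughout.

*Perturbations.* All coordinates in $\Omega_m$ are at least $1/m$. Hence, for $u,u'\in\Omega_m$ within $m^{-10}$ of each other and histories of length at most $m$,

$$|\log p_u(h)|\le m^2,\qquad|\log p_u(h)-\log p_{u'}(h)|\le2m^{-8}. \tag{4}$$

For a protocol of depth at most $m$, the two laws of $h$ then differ by $O(m^{-8})$ in total variation. Consequently, replacing $u$ by $u'$ in any argument changes $G_\tau$, $D_\tau$, or the mean of a summand of $Z$ by $O(m^{-6})$, uniformly in $\tau$.

*Surveys.* Call a survey accurate if $\mathrm{err}(\omega)\le\ell^{-1/8}$. By Hoeffding's inequality, the pilot is inaccurate with probability $O(e^{-2\ell^{1/4}})$, and each other survey with probability $O(1/B)$.

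If the pilot is accurate, Lemma 4.2 places $\hat\omega$ within $m^{-10}$ of some $\omega'\in\Omega_m$ with $\omega'\sim_{[K]}\omega$. The instance $\omega'$ has the same response laws as $\omega$ and, by (A3), the same values. So $\hat F=F$, the plausible orders are exactly the sorting orders, and the perturbation bounds apply between $\hat\omega$ and $\omega$. In the same way, an accurate fallback survey yields a sorting order.

*Wrong commitments.* An order with positive loss at $\omega$ has loss at least $1/m$, because there are finitely many orders. Suppose the audit accepts such an order. Then either the calibration is inaccurate, or $\omega\in U_\rho$ and $Z(\omega)\ge\ell$. Given Steps 1 and 2, we have $\mathbb E_\omega e^{Z(\omega)}=1$, so the last event has probability at most $1/B$.

The final order therefore has positive loss with probability $O(1/B)$, which contributes $O(1)$ to the regret. If it has zero loss, then $c_kN_k=Bx^\rho_k+O(\ell^2)$ for all $k$, and the regret of the run is $O(\ell^2)$. This proves the first claim. It also allows us to ignore any further event of probability $O(\ell^{-2})$.

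*Cost of the audit.* Assume $C(\omega)<\infty$, and condition on accurate surveys in Steps 1 and 2. Fix $\epsilon>0$ and a minimizing order $\rho^*$ in (3). By Lemma 4.2, each $u\in U_{\rho^*}$ is within $m^{-10}$ of some $u'\in\Omega_m$ with $u'\sim_F\omega$. We have $\mathrm{loss}(\rho^*,u')\ge1/m-O(m^{-10})>0$, so $u'\in\Lambda_{\rho^*}$.

If $\Lambda_{\rho^*}$ is empty, then so is $U_{\rho^*}$, and $n=0$ is feasible. Otherwise, fix $\tau^*$ with

$$I:=\inf_{u\in\Lambda_{\rho^*}}D_{\tau^*}(\omega,u)>0,\qquad G_{\tau^*}(\omega)/I\le C(\omega)+\epsilon.$$

Then $D_{\tau^*}(\hat\omega,u)\ge I-O(m^{-6})$ on $U_{\rho^*}$, so the triple $(\rho^*,\lceil(1+\epsilon)\ell/I\rceil,\tau^*)$ is feasible. Since $n\le m\ell$, in both cases the chosen triple satisfies

$$nG_\tau(\omega)\le(1+\epsilon)(C(\omega)+\epsilon)\ell+o(\ell). \tag{5}$$

*Acceptance.* By (1), every $u\in U_\rho$ has $\mathbb E_\omega Z(u)\ge(1+1/m)\ell-O(\ell m^{-5})$. The summands lie in $[-m^2,m^2]$. By Hoeffding's inequality, $Z(u)$ falls $\ell/(2m)$ below its mean with probability at most $e^{-\ell/(8m^7)}$.

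Apply this on an $m^{-10}$-net of $U_\rho$ with $m^{O(1)}$ points. By (4), moving to the nearest net point changes $Z$ by at most $2\ell m^{-7}$. Hence $\rho$ is accepted except with probability $O(\ell^{-2})$.

*Conclusion.* On the remaining event, the policy commits to a sorting order without a fallback. The workers with $e_k>\lambda$ have total share below one, so they reach their limits. Only $O(1)$ budget remains once the workers of $F$ have been served. By (2), the regret is $O(1)$ plus the contribution of Steps 1–3 to $\sum_k\Delta_kN_k$. Step 1 contributes $O(\ell^{1/2})$, Step 2 contributes nothing, and the expected contribution of Step 3 is bounded by (5). Let $\epsilon\to0$. □

A policy is *consistent* if $R(B)=o(B^a)$ for every $a>0$ and every instance in $\Omega$. Algorithm 1 is consistent, and the following theorem shows that it is optimal among such policies.

**Theorem 4.4.** *Let $r<\infty$. For every consistent policy and every $\omega\in\Omega$,*

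$$\liminf_{B\to\infty}\frac{R(B)}{\log B}\ge C(\omega).$$

*Proof.* Assume $C(\omega)>0$. Then every $\Lambda_\rho$ is non-empty, and $F\ne[K]$ by (A3). Fix $0<\kappa<C(\omega)$ and $0<\epsilon<1/2$. Let $W=\sum_k\Delta_kN_k$.

*Rounding the allocation.* The vector $(c_kN_k/B)_k$ is dominated by a point of $\mathcal X$. Write that point as a convex combination of the $x^\rho$, and draw a random order $\xi$ with these weights. By Lemma 4.1, $\mathbb E_u\mathrm{loss}(\xi,u)\le(R_u(B)+K)/B$, where $R_u$ is the regret at $u$. Consistency gives

$$\mathbb P_u(\xi=\rho)\le B^{-1+o(1)}\quad\text{whenever }\mathrm{loss}(\rho,u)>0. \tag{6}$$

Fix a sorting order $\rho$. We will show that

$$\mathbb P_\omega\big(x^\xi=x^\rho,\ W\le(1-2\epsilon)\kappa\ell\big)\to0. \tag{7}$$

*A prior on alternatives.* There are finitely many deterministic protocols. Those with $G_\tau(\omega)=0$ use only free workers, since all responses have positive probability. For them, $D_\tau(\omega,\cdot)$ vanishes on $\Lambda_\rho$.

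Call the others $\tau_1,\dots,\tau_n$. Given a probability vector $w$, mix them with weights proportional to $w_i/G_{\tau_i}(\omega)$. Since $\kappa<C(\omega)$, some $u\in\Lambda_\rho$ satisfies

$$\sum_iw_i\,\frac{D_{\tau_i}(\omega,u)}{G_{\tau_i}(\omega)}<\frac1\kappa .$$

This condition is open in $w$, so finitely many $u$ suffice for the whole simplex. The minimax theorem for matrix games now gives a finitely supported law $\mu$ on $\Lambda_\rho$ with

$$\kappa\sum_u\mu(u)D_\tau(\omega,u)\le G_\tau(\omega)\quad\text{for every protocol }\tau. \tag{8}$$

*A potential.* For an admissible history $h$, put

$$\phi(h)=\kappa\sum_u\mu(u)\log\frac{p_\omega(h)}{p_u(h)}-\sum_i\Delta_{k_i}.$$

Let $J(h)$ be the largest expected final value of $\phi$, under $\omega$, over all ways of continuing the task from $h$. Then $J\ge\phi$, and one more evaluation cannot increase $J$ in conditional expectation. By (8), $J(\emptyset)=0$.

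On histories involving only free workers, $\phi=0$ and hence $J\ge0$. Since all responses have positive probability, induction from the empty history shows that $J=0$ on all of them.

Let $\Sigma$ be the sum of $J$ over the current histories of all tasks. The likelihood of a run factors over tasks, so the conditional law of the next response depends only on the chosen worker and the history of the chosen task. Thus, under any policy, $\Sigma$ is a supermartingale with bounded increments that starts at zero.

An increment can be non-zero only if the chosen worker, or an earlier worker on that task, lies outside $F$. Whether this is so is known before the response. If $W\le\kappa\ell$, there are at most $r\kappa\ell/\min_{k\notin F}\Delta_k$ such evaluations. Azuma's inequality, applied to that many increments, gives for the final value of $\Sigma$

$$\mathbb P_\omega(W\le\kappa\ell,\ \Sigma>\epsilon\kappa\ell)\to0 .$$

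*Change of measure.* Let $Z_u$ be the log-likelihood ratio of the whole run between $\omega$ and $u$. From $\phi\le J$ we get $\kappa\sum_u\mu(u)Z_u\le W+\Sigma$. So on the event in (7), apart from probability $o(1)$, some $u$ in the support of $\mu$ has $Z_u\le(1-\epsilon)\ell$. For each such $u$, (6) gives

$$\mathbb P_\omega\big(x^\xi=x^\rho,\ Z_u\le(1-\epsilon)\ell\big)\le B^{1-\epsilon}\,\mathbb P_u(x^\xi=x^\rho)\to0 .$$

This proves (7).

By (6) at $u=\omega$ and Lemma 4.1, $x^\xi$ is the allocation of a sorting order with probability tending to one. Summing (7) over these orders shows that $W>(1-2\epsilon)\kappa\ell$ with probability tending to one. By (2), $R(B)\ge\mathbb EW-K$. Let $\epsilon\to0$ and $\kappa\uparrow C(\omega)$. □

The gap conditions in [22] make the optimal relaxed allocation unique. This is enough for logarithmic regret here as well.

**Corollary 4.5.** *Algorithm 1 has regret $O(\log B)$ if either (i) the optimal point of $\mathcal X$ is unique, or (ii) $u\sim_F\omega$ implies $v_k(u)=v_k(\omega)$ for all $k\in F$.*

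*Proof.* Fix a sorting $\rho$, and let $\tau$ run a uniformly chosen admissible sequence of at most $r_0$ workers. If $C(\omega)=\infty$, then $D_\tau(\omega,u_n)\to0$ for some $u_n\in\Lambda_\rho$. Every limit point $u\in\bar\Omega$ satisfies $u\sim_{[K]}\omega$, so $v(u_n)\to v(\omega)$ by (A3). For large $n$, an optimal vertex for $u_n$ is therefore also optimal for $\omega$.

In case (i) this vertex is $x^\rho$. In case (ii) both it and $x^\rho$ are supported on $F$, so they have the same value under $u_n$. Either way $\mathrm{loss}(\rho,u_n)=0$, a contradiction. □

## 5 VALUE CONTRIBUTIONS OF WORKERS

We now examine which values a group of workers reveals through its responses. In the one-coin model, two evaluations of a task by workers $j$ and $k$ have the joint law

$$\mathbb P(y,y')=\frac1L\Big(v_jv_k\mathbf 1\{y=y'\}+\frac{1-v_jv_k}{L}\Big). \tag{9}$$

The next lemma collects known identifiability facts [1, 4, 15].

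**Lemma 5.1.** *Let $\omega\in\Omega$, $u\in\bar\Omega$ and $u\sim_S\omega$. The values of the workers in $S$ agree under $u$ and $\omega$ in each of these cases:*

- *the one-coin model with repeats;*
- *the one-coin model, when $S$ contains three workers of positive value;*
- *the Dawid–Skene model, when $|S|\ge3$.*

*In particular, (A3) holds for both models.*

*Proof.* With repeats, (9) determines each $v_k^2$. Given three workers $i,j,k$ of positive value, it determines $v_i^2=(v_iv_j)(v_iv_k)/(v_jv_k)$, and then every other value through its product with $v_i$.

In the Dawid–Skene model, the confusion matrices of $\omega$ are strictly diagonally dominant and hence invertible. By Kruskal's theorem [1, 15], a positive prior and three invertible confusion matrices are determined by the joint law of the three responses, up to a common permutation of the $L$ states. A non-trivial permutation creates a diagonal entry below $1/2$, which is impossible in $\bar\Omega$. □

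By Corollary 4.5, Dawid–Skene workers admit logarithmic regret whenever $|F|\ge3$ or the optimum is unique. For one-coin workers the classification is complete. From now on, the analysis indexes the workers so that $e_1\ge\dots\ge e_K$.

**Theorem 5.2.** *In the one-coin model, $C(v)=\infty$ if and only if repeats are forbidden, $e_1=e_2>e_3$, and $\alpha_1+\alpha_2>1$.*

*Proof.* If repeats are allowed, condition (ii) of Corollary 4.5 holds by Lemma 5.1. Suppose they are forbidden. If $|F|\ge3$, then $F$ contains workers 1, 2 and 3, whose values are positive, and (ii) holds again. If $|F|\le2$, the optimum is unique except in the stated case.

In that case $F=\{1,2\}$. Take a sorting $\rho$, say with worker 1 first, so that $x_2^\rho=1-\alpha_1<\alpha_2$. For $t$ slightly above one, let $u_t=(v_1/t,\,tv_2,\,v_3,\dots,v_K)$. By (9) we have $u_t\sim_Fv$, and $\mathrm{loss}(\rho,u_t)>0$. Since $D_\tau(v,u_t)\to0$ as $t\downarrow1$ for every $\tau$, the constant is infinite. □

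Thus a tie, which is harmless when rewards are observed, can force every consistent policy to have superlogarithmic regret.

To evaluate the finite constants, let $d(a,b)$ be the Kullback–Leibler divergence between Bernoulli laws with means $a+(1-a)/L$ and $b+(1-b)/L$. Define

$$\Phi(\theta)=\sum_{k\notin F:\ c_k\lambda<1}\frac{c_k\lambda-v_k}{d(\theta v_k,\ \theta c_k\lambda)} .$$

Put $o_k=(1+(L-1)v_k)/(1-v_k)$. Let $\Pi_S$ be the supremum of $\prod_io_{k_i}$ over admissible sequences of fewer than $r$ workers from $S$. Set

$$\theta_S=\frac{\Pi_S-1}{\Pi_S+L-1},$$

with $\theta_S=1$ if $\Pi_S=\infty$. This is the reliability of the best unanimous panel from $S$.

**Theorem 5.3.** *The following hold in the one-coin model.*

*(a) Every consistent policy has $\liminf R(B)/\log B\ge\Phi(1)$, even if it is shown all true labels and $r=\infty$.*

*(b) If repeats are allowed or $|F|\ge3$, then $C(v)\le\Phi(\theta_F)$.*

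*(c) If repeats are forbidden, then $C(v)\ge\Phi(\theta_{[K]})$.*

*In particular, with repeats and $r=\infty$, Algorithm 1 has regret $(\Phi(1)+o(1))\log B$ for every $v\in[0,1)^K$. Without repeats, $C(v)=\Phi(\theta_F)$ whenever $|F|\ge3$ and $F$ contains the $r-1$ most accurate workers.*

*Proof.* Call $k$ *doubtful* if it appears in the sum defining $\Phi$. Suppose $u$ agrees with $v$ on $F$. A sorting allocation vanishes outside $F$ and gives a positive share to a worker of efficiency $\lambda$. Hence its loss at $u$ is positive exactly when $u_k>c_k\lambda$ for some doubtful $k$.

(a) Raise one doubtful $v_k$ to $u_k\in(c_k\lambda,1)$. With the true labels included, the divergence between the two runs is $d(v_k,u_k)\,\mathbb E_vN_k$. The derivation of (6) applies to any consistent policy. So the event $\{\mathrm{loss}(\xi,v)=0\}$ has probability $1-o(1)$ under $v$ and at most $B^{-1+o(1)}$ under $u$. Data processing gives $d(v_k,u_k)\,\mathbb E_vN_k\ge(1-o(1))\ell$. Let $u_k\downarrow c_k\lambda$ and use (2).

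(b) By Lemma 5.1, every $u\in\Lambda_\rho$ agrees with $v$ on $F$. If no worker is doubtful, then $\Lambda_\rho$ is empty. Otherwise, take a panel of fewer than $r$ evaluations from $F$ with product $\Pi>1$, and let $\theta=(\Pi-1)/(\Pi+L-1)$. Given that the panel is unanimous, its answer is correct with probability $\theta+(1-\theta)/L$. Worker $k$ then agrees with it with probability $\theta v_k+(1-\theta v_k)/L$.

Write $d_k=d(\theta v_k,\theta c_k\lambda)$. Let $\tau$ ask the panel and, only if it is unanimous, ask one doubtful worker chosen with probability proportional to $1/d_k$. Worker $k$ is then asked with probability $\beta/d_k$ for some $\beta>0$, so $G_\tau(v)=\beta\Phi(\theta)$. Each $u\in\Lambda_\rho$ has $u_k>c_k\lambda$ for a doubtful $k$, so $D_\tau(v,u)\ge\beta$. Hence $C(v)\le\Phi(\theta)$, and we let $\theta$ tend to $\theta_F$.

(c) Take $u$ as in (a), and write $\Pi=\Pi_{[K]}$ and $\theta=\theta_{[K]}$. Let $P_k$ be the probability that a protocol $\tau$ asks worker $k$. We claim that

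$$D_\tau(v,u)\le P_k\,d(\theta v_k,\theta u_k). \tag{10}$$

By linearity we may take $\tau$ deterministic. Consider a final history $h$ in which $k$ answered $y$. Let $h^-$ be $h$ without this answer, and let $t(h)$ be the posterior probability of label $y$ given $h^-$. Then

$$p_v(h)=p_v(h^-)\,a(t(h)),\qquad p_u(h)=p_v(h^-)\,b(t(h)),$$

where $a(t)=v_kt+(1-v_k)/L$ and $b(t)=u_kt+(1-u_k)/L$. Summing over these histories,

$$D_\tau(v,u)=\sum_hp_v(h^-)\,\psi(t(h)),\qquad\psi=a\log(a/b),$$

and $\psi$ is convex.

The probability $P_k=\sum_hp_v(h^-)a(t(h))$ does not depend on $v_k$, because $k$ is asked at most once. Setting $v_k=0$ and $v_k=1$ gives

$$\sum_hp_v(h^-)=LP_k,\qquad\sum_hp_v(h^-)\,t(h)=P_k .$$

The posterior given $h^-$ is proportional to the weights $w_l=\prod_{i:y_i=l}o_{k_i}$. They satisfy $w_l\ge1$ and $\prod_lw_l\le\Pi$, so $\sum_lw_l\le\Pi+L-1$. Hence $t(h)$ lies between $t_-=(1-\theta)/L$ and $t_+=1-(L-1)t_-$. Bounding $\psi$ by its chord on this interval and using the two sums above, we obtain

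$$D_\tau(v,u)\le P_k\big(\psi(t_+)+(L-1)\psi(t_-)\big),$$

which is (10).

Let $I$ be the denominator in (3). Letting $u_k\downarrow c_k\lambda$ in (10) gives $P_k\ge I/d(\theta v_k,\theta c_k\lambda)$. Therefore $G_\tau(v)=\sum_k\Delta_kP_k\ge I\,\Phi(\theta)$, which proves (c).

For the last statements, note that with repeats and $r=\infty$, either $\theta_F=1$ or no worker is doubtful. Without repeats, the stated condition gives $\theta_F=\theta_{[K]}$. □

Joint convexity gives $d(\theta a,\theta b)\le\theta\,d(a,b)$. So when repeats are forbidden, the absence of ground truth multiplies the constant by at least $1/\theta_{[K]}>1$. On the other hand, $o_k\ge\exp(v_k)$, so $1-\theta_F$ is exponentially small in the total value of the panel.

## 6 PERFORMANCE EVALUATION

Our evaluation is analytical. We first illustrate the constants and then bound the regret at finite budgets.

Take binary labels, unit costs, shares $\alpha_k=0.3$ and values $v=(0.8,0.7,0.6,0.5,0.3,0)$. Theorem 5.3 gives the following optimal coefficients of $\log B$.

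| Feedback | Coefficient |
|---|---|
| No repeats, $r=2$ | 19.4 |
| No repeats, $r=3$ | 12.7 |
| No repeats, $r=4$ | 11.8 |
| Unlimited repeats, with or without true labels | 11.6 |

The guarantee for Algorithm 1 is asymptotic, and we do not claim that its audit can be computed efficiently. For one-coin workers we now give a simple policy based on successive elimination [9]. Here $v\in[0,1]^K$, and the limits are any positive integers with $\sigma:=\sum_kc_k<B\le\sum_kc_kM_k$. Without repeats we assume $K\ge3$.

Each worker follows a fixed queue of tasks.

- With repeats, the queue lists private tasks, each twice in a row. Put $H=2$.
- Without repeats and with $r=K$, all workers share one queue. Put $H=1$.
- Otherwise, each pair of workers has one task of its own for every $n\ge1$, and each worker takes its tasks in increasing order of $n$. Put $H=K-1$.

Score two answers $y,y'$ to one task by $(L\mathbf 1\{y=y'\}-1)/(L-1)$. The score lies in $[-1,1]$ and has mean $v_jv_k$ by (9). Let $Y^\pm_{jk}(n)$ be the average of the first $n$ scores of the pair, plus or minus $2\sqrt{\log(KB)/n}$.

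We say that $j$ *beats* $k$, written $j\succ k$, if for some available $n$

$$\frac{Y^-_{jj}(n)}{c_j^2}>\frac{Y^+_{kk}(n)}{c_k^2}\quad\text{(with repeats)},\qquad \frac{Y^-_{ja}(n)}{c_j}>\frac{Y^+_{ka}(n)}{c_k}\ \text{ for some }a\notin\{j,k\}\quad\text{(without)}.$$

We close this relation transitively. A pair $\{i,j\}$ is *large* if $c_iM_i+c_jM_j>B$.

**Algorithm 2: Bounded elimination**

Start with $b=B$ and $m_k=M_k$. In each sweep $t=1,2,\dots$:

1. Update $\succ$. The sweep is a *warm-up* if repeats are forbidden and two unbeaten workers form a large pair.
2. Visit each worker $k$. Skip it if $m_k=0$, or if the sweep is not a warm-up and $\sum_{j\succ k}c_jm_j\ge b$.
3. If $k$ is not skipped, halt if $c_k>b$. Otherwise assign its next task, and reduce $b$ by $c_k$ and $m_k$ by one.
4. Halt if every worker was skipped in this sweep.

Let $s$ be the least index with $\sum_{i\le s}c_iM_i\ge B$. For each $k$ with $e_k<e_1$, define

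$$g_k=\min\{e_j-e_k:\ j\le s,\ e_j>e_k\}.$$

Sums and conditions involving $g_k$ range over these workers. Put

$$A=128H\log(KB),\qquad c_{\max}=\max_kc_k,\qquad T=\big\lfloor\min(B,\min_kc_kM_k)/\sigma\big\rfloor .$$

If there is no large pair, let $t_0=0$. Otherwise let $t_0=A/(e_3\delta)^2$, where $\delta$ is the minimum of $e_1-\min(e_i,e_j)$ over large pairs. Division by zero gives $\infty$.

**Theorem 6.1.** *(a) With repeats, for all values and limits, Algorithm 2 satisfies*

$$R(B)\le2A\sum_k\frac{c_k}{g_k(e_k+g_k)^2}+2c_{\max}+1 .$$

*(b) Without repeats, if $T>t_0$ and $T>4A/(e_2g_k)^2$ for all $k$, it satisfies*

$$R(B)\le\frac{8A}{e_2^2}\sum_k\frac{c_k}{g_k}+\sigma t_0+2c_{\max}+1 .$$

*Proof.* *Confidence.* By Hoeffding's inequality, all the intervals with $n\le B$ contain their means except with probability $1/B$. The exception adds at most one to the regret, and we exclude it. Then $j\succ k$ implies $e_j>e_k$. In particular, the first non-exhausted worker is not skipped while $b>0$, so the policy halts with $b<c_{\max}$.

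Let $\epsilon_t=\sqrt{A/t}$. Suppose that $j\not\succ k$ at the start of sweep $t$, and that the workers named below took part in all earlier sweeps. Then

$$e_j^2-e_k^2\le\epsilon_t\quad\text{(with repeats)},\qquad v_a(e_j-e_k)\le\epsilon_t\ \text{ for }a\notin\{j,k\}\quad\text{(without)}. \tag{11}$$

Indeed, $n=\lfloor(t-1)/H\rfloor$ scores are available. If $n\ge1$, the left sides are at most $8\sqrt{\log(KB)/n}$, and $t\le2nH$. If $n=0$, then $\epsilon_t\ge1$.

For a fixed set $S$, the quantity $b-\sum_{j\in S}c_jm_j$ never increases. The relation $\succ$ only grows. Hence the warm-up never resumes, and a worker who is skipped once is skipped forever.

*Charges.* We charge the regret to single evaluations, in the spirit of [26]. Let $Q_j=\sum_{i\le j}c_iM_i$ and $S_j=\sum_{i\le j}c_im_i$. An evaluation by $k$ is a *$j$-intrusion* if $j<k$ and $S_j\ge b$ just before it. Let $W_j$ be the total cost of the $j$-intrusions.

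The other evaluations by workers $k>j$ occur only while the spending on these workers is below $B-Q_j$. They cost at most $(B-Q_j)^++c_{\max}$ in total. Therefore

$$\Gamma_j:=\min(B,Q_j)-\sum_{i\le j}c_iN_i\le W_j+2c_{\max}.$$

With $e_{K+1}=0$, comparison with the relaxed knapsack gives

$$v^*(B)-\sum_kv_kN_k\le\sum_j(e_j-e_{j+1})\Gamma_j\le2c_{\max}+\sum_j(e_j-e_{j+1})W_j. \tag{12}$$

The last sum charges an evaluation by $k$ the amount $c_k\chi$. Here $\chi=e_{j^*}-e_k$, where $j^*$ is the least $j$ for which the evaluation is a $j$-intrusion, and $\chi=0$ if there is none. Since $S_s\ge b$ always holds, $j^*\le s$. So every positive $\chi$ is at least $g_k$.

Consider an evaluation by $k$ with $\chi>0$ in a sweep $t$ that is not a warm-up. Let $i$ be the least index with $m_i>0$ and $i\not\succ k$. Then

$$S_{i-1}\le\sum_{j\succ k}c_jm_j<b .$$

It follows that $i\le j^*$, that $\chi\le e_i-e_k$, and that $i$ has never been skipped.

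*Part (a).* Since $e_i\ge e_k+g_k$, (11) gives $g_k\le\chi\le\epsilon_t/(e_k+g_k)$. Such evaluations occur only for $t\le A/(g_k(e_k+g_k))^2$. Summing with $\sum_{t\le x}t^{-1/2}\le2\sqrt x$ proves (a).

*Part (b).* The first $T$ sweeps cost at most $\sigma T$, so neither the budget nor a limit interrupts them. Every pair has a third worker $a\le3$, and $v_a\ge e_3$. Applying (11) to worker 1 and an unbeaten worker shows that a warm-up sweep $t\le T$ has $\delta\le\epsilon_t/e_3$. Since $T>t_0$, the warm-up lasts at most $t_0$ sweeps, and its charges total at most $\sigma t_0$.

Worker 1 takes part in the first $T$ sweeps. Suppose worker 2 is skipped in one of them. Then $c_1m_1\ge b$, so the spending on workers other than 1 has reached $B-c_1M_1$. This spending is below $\sigma T\le c_jM_j$ for every $j$, so every pair $\{1,j\}$ is large. As the warm-up is over, every $j\ne1$ is beaten, and by transitivity it is beaten by 1. From then on only worker 1 is used.

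Consequently, when a worker $k\ge3$ is used in sweep $t$, workers 1 and 2 have taken part in all sweeps before $t'=\min(t,T)$. Applying (11) to $i$, $k$ and some $a\in\{1,2\}\setminus\{i\}$ gives $\chi\le\epsilon_{t'}/e_2$.

It remains to treat the 1-intrusions by worker 2. If $\{1,2\}$ is large, then $1\succ2$ after the warm-up, and none occurs afterwards. If $\{1,2\}$ is not large, none occurs in the first $T$ sweeps, because $\sigma T\le c_2M_2\le B-c_1M_1$. If also $1\succ2$ at the start of sweep $T$, none occurs later.

In the remaining case, $Q_2\le B$ gives $\Gamma_1\le\Gamma_2$, and we replace $\Gamma_1$ by $\Gamma_2$ in (12). Worker 2 is then never charged, and each 2-intrusion has $\chi=e_1-e_k$. If its index $i$ equals 1, the earlier bound on $\chi$ still holds. If $i=2$, two applications of (11) give

$$e_2(e_1-e_k)=e_1(e_2-e_k)+e_k(e_1-e_2)\le2\epsilon_{t'} .$$

In every case, positive charges after the warm-up satisfy $g_k\le\chi\le2\epsilon_{\min(t,T)}/e_2$. The hypothesis on $T$ forces $t\le4A/(e_2g_k)^2$. Summing as in part (a) proves (b). □

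Part (b) needs only limits of order $\log B$. Its first term has no tie condition, and its warm-up term vanishes when no pair of workers can be paid more than $B$.

## 7 CONCLUSION

The logarithmic regret of arm-limited, budget-limited selection does not require observed rewards. For identifiable response models with a cap on the evaluations per task, the optimal coefficient at every instance is the quantity (3). In the symmetric model of [22], the responses alone achieve the coefficient available with all true labels. Without repeats, one type of tie rules out logarithmic regret, and otherwise the price of the missing labels is governed by the reliability of a unanimous panel whenever at least three workers are free.

Some questions remain open. Our exact constants assume limits proportional to the budget, and for $r=\infty$ we proved the matching lower bound only for one-coin workers. We also do not know whether a computationally efficient policy can attain (3) for general confusion matrices.
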